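# The information bottleneck of the stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the mutual information of the asymmetric two-groups stochastic block model survives when the graph is compressed by an arbitrary encoder. For diverging degrees and vanishing edge density we obtain a single-letter expression at every description length. The two terms of the replica formula are stored on different scales. The first can be approached with a bounded number of bits per node. To retain any part of the second one must pay a positive fraction of the entropy of the graph, and it is optimal to spend it on the edges between the most uncertain nodes. The separation of the two scales holds at all densities. The proof uses as many posterior samples as are needed to learn the edges from the samples.

## 1 Introduction

In the stochastic block model (SBM) each of $n$ nodes carries a hidden label, and two nodes are joined with a probability that depends on their labels [2, 3]. The amount that the graph reveals about the labels is measured by their mutual information. For two groups and diverging degrees, its limit per node is
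$$\min_q\Big\{\mathsf i(q)+\frac{(\lambda-q)^2}{4\lambda}\Big\},$$
where $\lambda$ is the signal-to-noise ratio (SNR) of the graph and $\mathsf i(q)$ is the mutual information of a scalar Gaussian channel. This replica formula was predicted in [4] and proved in various regimes in [5, 6] through a Gaussian matrix model. Barbier, Chan and Macris [1] proved it for unequal groups and all growth rates of the degree.

The proof in [1] starts from the graph itself and deforms it into $n$ scalar observations. It thus resembles a lossy compression: an object whose entropy is much larger than $n$ is replaced by one number per node, and the second term of the formula is lost on the way. This suggests a question. *Is the loss unavoidable? If only $B$ nats about the graph may be stored, how much information about the labels can be kept, and what should one store?*

The optimal trade-off is known as the information bottleneck [7]. For i.i.d. pairs of variables it has a single-letter form [8, 9]. That theory does not apply here, since $\binom n2$ observations share only $n$ hidden variables. Work on compression of the SBM has aimed at reproducing the graph, either exactly [10, 11] or within a Hamming distortion [12]. We are not aware of earlier results on its bottleneck.

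We find three regimes.

- With a budget of order $n$, the graph is worth exactly as much as $n$ scalar Gaussian channels.
- A plateau follows. No summary that is negligible compared with the entropy of the graph retains any part of the second term.
- With a positive fraction of that entropy, and vanishing edge density, the second term is recovered along an explicit concave curve.

The converse is the main difficulty. We draw $k$ replicas from the posterior and measure how much they reveal about the *graph*. Whatever they reveal in excess of $B$ is missing from the summary, and each replica accounts for a share $1/k$ of it. The resulting bound is sharp when $k$ is of order $d\ln(n/d)$, where $d$ is the average degree. This is the scale at which individual edges become visible in the replicas.

One regime remains open. At fixed edge density, with a budget proportional to the entropy of the graph, we only prove a lower bound (see Remark 3). We also do not treat bounded degrees or the running time of the encoders.

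## 2 Setting and results: compressing the two-groups SBM

Logarithms are natural and $h$ is the binary entropy. Fix $r\in(0,1/2]$ and let
$$\mathcal X_1=\sqrt{(1-r)/r},\qquad \mathcal X_2=-\sqrt{r/(1-r)},\qquad \mathbb P_r=r\delta_{\mathcal X_1}+(1-r)\delta_{\mathcal X_2}.$$
The labels $\mathbf X=(X_1,\dots,X_n)$ are i.i.d. with law $\mathbb P_r$, which has mean $0$ and variance $1$. Given $\mathbf X$, the $N=\binom n2$ entries of the graph $\mathbf G$ are independent, with
$$\mathbb P(G_{ij}=1\mid \mathbf X)=p+\Delta X_iX_j .$$
Both $p$ and $\Delta$ depend on $n$, and $\Delta$ may have either sign. Passing to the complement graph if necessary, we take $p\le 1/2$. We assume:

**(h1)** $np\to\infty$.

**(h2)** $\lambda_n\equiv n\Delta^2/(p(1-p))\to\lambda\in(0,\infty)$.

For independent $X\sim\mathbb P_r$ and $Z\sim\mathcal N(0,1)$, put
$$\mathsf i(q)=I(X;\sqrt qX+Z),\qquad \Psi(q,\lambda)=\mathsf i(q)+\frac{(\lambda-q)^2}{4\lambda}.$$
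Theorems 2.1 and 2.2 of [1] state that, under (h1) and (h2),
$$\lim_{n\to\infty}\frac1nI(\mathbf X;\mathbf G)=\psi(\lambda)\equiv\min_{q\ge0}\Psi(q,\lambda).\tag{1}$$
Our last hypothesis excludes the points of first order phase transition.

**(h3)** $\Psi(\cdot,\lambda)$ has a unique minimizer $q_*$.

The function $\psi(\lambda)-\lambda/4$ is a minimum of affine functions of $1/\lambda$ with slopes $q^2/4$. Hence (h3) fails for at most countably many $\lambda$, and where it holds $\psi'(\lambda)=\frac14(1-q_*^2/\lambda^2)$.

Let $M$ and $V$ be the posterior mean and variance of $X$ given $\sqrt{q_*}X+Z$, and let $(M',V')$ be an independent copy. The I-MMSE relation [24] and minimality of $q_*$ give $\mathbb EM^2=1-\mathbb EV=q_*/\lambda$. Therefore
$$\psi(\lambda)=\mathsf i(q_*)+\frac\lambda4\,\mathbb E[VV'].\tag{2}$$

The object of this paper is
$$\mathcal I_n(B)\equiv\max\big\{I(\mathbf X;f(\mathbf G)):\ f\text{ takes at most }e^B\text{ values}\big\}.$$
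Budgets are compared with $n$ and with $\mathsf H_n\equiv Nh(p)$. The latter is the entropy of $\mathbf G$ up to $O(n)$, by (5) below, and $\mathsf H_n/n\to\infty$. Define
$$\begin{aligned}
\mathrm{IB}(\beta)&\equiv\sup\{I(X;A):\ X-M-A\text{ is a Markov chain},\ I(M;A)\le\beta\},\\
\mathcal L(\rho)&\equiv\min_{\tau\ge0}\big\{\rho\tau+\mathbb E(VV'-\tau)_+\big\},\qquad \rho\in[0,1].
\end{aligned}$$
The function $\mathrm{IB}$ is the bottleneck of the scalar channel. It is concave by time sharing and at most $\beta$, hence continuous, and it tends to $\mathsf i(q_*)$ as $\beta\to\infty$. The number $\mathcal L(\rho)$ is the contribution to $\mathbb E[VV']$ of the top fraction $\rho$ of the distribution of $VV'$.

Our main result is that, when $p\to0$,
$$\lim_{n\to\infty}\frac1n\mathcal I_n(B_n)=\begin{cases}\mathrm{IB}(\beta)&\text{if }B_n/n\to\beta<\infty,\\[2pt] \mathsf i(q_*)&\text{if }n\ll B_n\ll\mathsf H_n,\\[2pt] \mathsf i(q_*)+\frac\lambda4\mathcal L(\rho)&\text{if }B_n/\mathsf H_n\to\rho\in(0,1].\end{cases}\tag{3}$$
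The first two lines hold without the condition $p\to0$. We prove the two inequalities separately. The upper bound also covers randomized summaries under a weaker constraint.

**Theorem 2.1 (Upper bound).** *Assume (h1)–(h3). Let $\mathbf X-\mathbf G-T$ be a Markov chain with $I(\mathbf G;T)\le B_n$. Then $\limsup_n\frac1nI(\mathbf X;T)$ is at most*

*(a) $\mathrm{IB}(\beta)$, if $B_n/n\to\beta<\infty$;*

*(b) $\mathsf i(q_*)$, if $B_n=o(\mathsf H_n)$;*

*(c) $\mathsf i(q_*)+\frac\lambda4\mathcal L(\rho)$, if $p\to0$ and $B_n/\mathsf H_n\to\rho\in(0,1]$.*

**Theorem 2.2 (Lower bound).** *Assume (h1)–(h3). Then $\liminf_n\frac1n\mathcal I_n(B_n)$ is at least*

*(a) $\mathrm{IB}(\beta)$, if $B_n/n\to\beta<\infty$;*

*(b) $\mathsf i(q_*)$, if $B_n/n\to\infty$;*

*(c) $\mathsf i(q_*)+\frac\lambda4\mathcal L(\rho)$, if $B_n/\mathsf H_n\to\rho\in(0,1]$.*

*Remark 1:* Since $VV'>0$, we have $\mathcal L(\rho)<\mathbb E[VV']$ for $\rho<1$. So when $p\to0$, a statistic that preserves $I(\mathbf X;\mathbf G)$ up to $o(n)$ is asymptotically as long as a lossless encoding of the graph.

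*Remark 2:* Storing the posterior marginals and a uniformly random fraction $\rho$ of the entries corresponds to the chord $\mathsf i(q_*)+\frac\lambda4\rho\,\mathbb E[VV']$. This is also the value of the replica potential along the constant interpolation path $q_*$ of [1], at time $1-\rho$. If $q_*=0$, then $V=1$, the chord is optimal, and the last line of (3) is $\rho\lambda/4$. If $q_*>0$, then $VV'$ has no atoms and $\mathcal L$ is strictly concave. The optimal encoder then beats the chord by keeping the entries for which the product of the two posterior variances exceeds a threshold.

*Remark 3:* Theorem 2.1(c) is false without $p\to0$. Take $p=1/2$ and $q_*=0$, and let $T$ be $\mathbf G$ with each entry flipped with probability $(1-a)/2$, where $0<a<1$. Then $T$ is an SBM with SNR $a^2\lambda$, and (1) gives $I(\mathbf X;T)/n\to a^2\lambda/4$. But $I(\mathbf G;T)\le\rho\mathsf H_n$ with $\rho=1-h(\frac{1-a}2)/\ln2<a^2$.

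We now indicate what these theorems owe to earlier work. The second term in (2) is the Onsager correction of the TAP free energy [16, 17], and (3) determines what it costs to store. In Theorem 2.2(c) we use many nearly orthogonal replicas to control this correction around a data-dependent centre, an idea due to Subag [18, 19]. The rule for choosing edges is reminiscent of Chow–Liu trees [21]. Learning a graph from Gibbs samples is the problem of Ising model selection [20], although we need a sharp estimate of the information rather than a sample complexity. The description of posterior marginals by a scalar channel is familiar from the Gaussian model [6], and we prove the version we need. Inference with limited memory is studied in [14, 15] for other tasks. In [13] it is optimized within the class of procedures that keep only marginals, whereas Theorem 2.1 places no restriction on the form of the summary.

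It remains to express the model in a convenient form. Let $\mathbb P_0$ and $\mathbb E_0$ refer to i.i.d. Bernoulli($p$) entries, and set
$$J_{ij}\equiv\frac{\Delta(G_{ij}-p)}{p(1-p)},\qquad\delta\equiv\frac{|\Delta|}p .$$
The law of $\mathbf G$ given $\mathbf X$ has density $\prod_{i<j}(1+J_{ij}X_iX_j)$ with respect to $\mathbb P_0$, and
$$\mathbb E_0J_{ij}=0,\qquad\mathbb E_0J_{ij}^2=\frac{\lambda_n}n,\qquad|J_{ij}|\le\delta,\qquad\delta^2=\frac{\lambda_n(1-p)}{np}\to0.\tag{4}$$
Each $G_{ij}$ is marginally Bernoulli($p$). Bounding relative entropy by the $\chi^2$ divergence gives $I(\mathbf X;G_{ij})\le\lambda_n/n$, and then convexity gives
$$\mathsf H_n-H(\mathbf G)=D(\mathbb P_{\mathbf G}\|\mathbb P_0)\le\lambda_nn/2.\tag{5}$$

For $a\in\mathcal M\equiv[\mathcal X_2,\mathcal X_1]$, let $\pi_a$ be the law on $\{\mathcal X_1,\mathcal X_2\}$ with mean $a$. Its variance is $v(a)$ and its entropy is $s(a)$. Thus $V=v(M)$ and $\mathbb Es(M)=H(X)-\mathsf i(q_*)$. We will often use that a law on two labels with covariance $c$ differs from the product of its marginals by $O(|c|)$.

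## 3 The replicated posterior

As in [1], we add a weak side channel $\mathbf Y=\sqrt\epsilon\,\mathbf X+\mathbf Z$ with independent standard Gaussian noise. The encoder does not see it. Let $\langle-\rangle$ denote the average over the posterior given $(\mathbf G,\mathbf Y)$, and put
$$m_i=\langle x_i\rangle,\qquad v_i=v(m_i),\qquad c_{ij}=\langle x_ix_j\rangle-m_im_j .$$
Let $\mathbf G^-$ be the graph induced on $\{3,\dots,n\}$. Define $m_i^-$ and $c_{ij}^-$ in the same way from the posterior given $(\mathbf G^-,\mathbf Y)$.

**Lemma 3.1 (Small correlations).** *For every $K>0$ there is $\epsilon\in(0,2/K]$ such that $\sum_{i,j}\mathbb E[c_{ij}^2+(c_{ij}^-)^2]\le Kn$.*

*Proof.* Gaussian integration by parts and the Nishimori identity give $\frac d{d\epsilon}\mathbb E\|\mathbf m\|^2=\sum_{i,j}\mathbb Ec_{ij}^2$; this is [1, eq. (22)]. The same identity holds with $\mathbf G^-$ in place of $\mathbf G$. Both $\mathbb E\|\mathbf m\|^2$ and $\mathbb E\|\mathbf m^-\|^2$ lie in $[0,n]$, so the sum in the statement has integral at most $2n$ over $\epsilon\in[0,2/K]$. ∎

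By passing to subsequences, it is enough to treat the following two cases. In each we fix $K\to\infty$ and a number of replicas $k\to\infty$.

- **Case (S):** $p\to0$. For a constant $\tau>0$, take $K=\ln(1/p)$ and $k=\lceil2K/(\tau\delta^2)\rceil$.
- **Case (D):** $\inf_np>0$. Take any integers $k$ with $\sqrt n\le k=o(n)$, and $K=\sqrt{n/k}$.

From now on $\epsilon$ is given by Lemma 3.1. In particular,
$$\mathbb Ec_{12}^2\le\frac K{n-1}\to0,\qquad I(\mathbf X;\mathbf Y\mid\mathbf G)\le\frac{n\epsilon}2=o(n).\tag{6}$$
Let $\bar{\mathbf m}$ be $\mathbf m$ with each coordinate rounded to within $1/k$, on a grid of $O(k)$ points of $\mathcal M$. A summary $T$ is always generated from $\mathbf G$ with randomness independent of everything else. The following inequality is proved in Section 4.

**Proposition 3.2 (The fundamental inequality).** *Let $I(\mathbf G;T)\le B_n$. In case (S), if $B_n/\mathsf H_n\to\rho\in[0,1]$, then*
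$$H(\mathbf X\mid T,\bar{\mathbf m})\ge H(\mathbf X\mid\mathbf G)+\frac{\lambda n}4\big(\mathbb E\min\{\tau,v_1v_2\}-\rho\tau\big)-o(n).\tag{7}$$
*In case (D), if $B_n=o(nk)$, then*
$$H(\mathbf X\mid T,\bar{\mathbf m})\ge H(\mathbf X\mid\mathbf G)+\frac{\lambda n}4\mathbb E[v_1v_2]-o(n).\tag{8}$$

If $B_n=o(\mathsf H_n)$, then (8) is available in both cases: take $\tau=\max v^2$ in case (S), and $k\gg B_n/n$ in case (D).

We need three further facts. They are proved in Section 5, Appendix A and Section 6, respectively.

**Lemma 3.3 (Law of the marginals).** *The pair $(m_1,m_2)$ converges in law to $(M,M')$. By exchangeability, the empirical law of $\mathbf m$ then converges in probability to the law of $M$.*

**Lemma 3.4 (The encoder can find the marginals).** *Draw $\mathbf Y'$ from the law of $\mathbf Y$ given $\mathbf G$, conditionally independently of $(\mathbf X,\mathbf Y)$, and let $\mathbf m'=\mathbf m(\mathbf G,\mathbf Y')$. There is a sign $\sigma=\sigma(\mathbf G,\mathbf Y,\mathbf Y')$, identically $1$ if $r<1/2$, such that $\mathbb E\|\sigma\mathbf m-\mathbf m'\|^2=o(n)$.*

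**Lemma 3.5 (Effect of one entry).** *Let $\Phi$ be a fixed Lipschitz function on $\mathcal M^2$. Then*

*(i) $\mathbb E[J_{12}\Phi(m_1,m_2)c_{12}]=\frac\lambda n\big(\mathbb E[\Phi(m_1,m_2)v_1v_2]+o(1)\big)$;*

*(ii) $\mathbb E[\Phi(m_1,m_2)\mid G_{12}=1]=\mathbb E\Phi(m_1,m_2)+o(1)$;*

*(iii) in case (S), $\mathbb E\big[\,|c_{12}-\frac\Delta pv_1v_2|\ \big|\ G_{12}=1\big]=o(\delta)$.*

Both bounds also use the following two standard tools.

**A variational bound.** Let $O$ be any random variable, and let $\ell_{ij}(O,\cdot)$ be bounded functions on $\{0,1\}$. Write $I(O;\mathbf G)=\mathbb ED(\mathbb P_{\mathbf G|O}\|\mathbb P_0)-D(\mathbb P_{\mathbf G}\|\mathbb P_0)$. The Donsker–Varadhan inequality and (5) give
$$I(O;\mathbf G)\ge\sum_{i<j}\mathbb E\Big[\ell_{ij}(O,G_{ij})-\ln\mathbb E_0e^{\ell_{ij}(O,\cdot)}\Big]-\frac{\lambda_nn}2.\tag{9}$$
The second derivative of $u\mapsto\ln\mathbb E_0e^{uJ_{ij}}$ is the variance of $J_{ij}$ under a tilted law. By (4) it is at most $\frac{\lambda_n}ne^{\delta|u|}$, and also at most $\delta^2$. So for bounded functions $\theta_{ij}$ of $O$,
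$$I(O;\mathbf G)\ge\sum_{i<j}\mathbb E\Big[\theta_{ij}J_{ij}-\frac{\lambda_n}{2n}\theta_{ij}^2\min\{e^{\delta|\theta_{ij}|},1/p\}\Big]-\frac{\lambda_nn}2.\tag{10}$$

**Coupling with an i.i.d. vector.** Let $\mathbf a\in\mathcal M^n$ be exchangeable, with empirical law converging in probability to the law of $M$. It can be coupled with a vector $\mathbf M$ of i.i.d. copies of $M$ so that
$$\sum_i\mathbb E|a_i-M_i|=o(n).\tag{11}$$
Indeed, sort both vectors and apply the same independent uniform permutation to them. This preserves both laws. The resulting $\ell^1$ distance is $n$ times the Wasserstein distance between the two empirical laws.

### 3.1 The upper bound: proof of Theorem 2.1

We have $H(\mathbf X\mid T)\ge H(\mathbf X\mid T,\bar{\mathbf m})$. Hence (7), (1), (2) and Lemma 3.3 give, for every $\tau>0$,
$$\begin{aligned}\limsup_n\frac1nI(\mathbf X;T)&\le\psi(\lambda)-\frac\lambda4\big(\mathbb E\min\{\tau,VV'\}-\rho\tau\big)\\&=\mathsf i(q_*)+\frac\lambda4\big(\rho\tau+\mathbb E(VV'-\tau)_+\big).\end{aligned}$$
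Taking the infimum over $\tau$ proves (c). In the same way, when $B_n=o(\mathsf H_n)$, inequality (8) gives
$$H(\mathbf X\mid T,\bar{\mathbf m})\ge n\,\mathbb Es(M)-o(n),\tag{12}$$
which proves (b).

For (a), let $b_i=\mathbb E[X_i\mid\bar m_i]$. Then $|b_i-m_i|\le2/k$, so
$$H(X_i\mid\bar m_i)=\mathbb Es(m_1)+o(1).\tag{13}$$
The mean relative entropy of the law of $\mathbf X$ given $(T,\bar{\mathbf m})$ with respect to $\bigotimes_i\pi_{b_i}$ is
$$\sum_iH(X_i\mid\bar m_i)-H(\mathbf X\mid T,\bar{\mathbf m}).$$
This is $o(n)$ by (12), (13) and Lemma 3.3. Marton's inequality [22] states that a law $\mu$ and a product law $\nu$ on $n$ coordinates can be coupled with expected Hamming distance at most $\sqrt{nD(\mu\|\nu)/2}$. Here that distance is therefore $o(n)$.

Couple $\bar{\mathbf m}$ with $\mathbf M$ as in (11), taking $\mathbf M$ independent of $(\mathbf X,T)$ given $\bar{\mathbf m}$. The total variation distance between $\pi_{b_i}$ and $\pi_{M_i}$ is $O(|b_i-M_i|)$. We thus obtain a vector $\mathbf X^\dagger$ whose law given $(T,\bar{\mathbf m},\mathbf M)$ is $\bigotimes_i\pi_{M_i}$, and which differs from $\mathbf X$ in $o(n)$ coordinates on average. It follows that $H(\mathbf X\mid\mathbf X^\dagger)=o(n)$, and so
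$$I(\mathbf X;T)\le I(\mathbf X^\dagger;T)+o(n).$$
Moreover $I(\mathbf M;T)\le I(\mathbf G,\mathbf Y;T)=I(\mathbf G;T)\le B_n$.

The pairs $(X_i^\dagger,M_i)$ are i.i.d., so we can conclude as in [8, 9]. With $A_i=(T,M_1,\dots,M_{i-1})$, the chain $X_i^\dagger-M_i-A_i$ is Markov and $\sum_iI(M_i;A_i)=I(\mathbf M;T)$. By concavity,
$$I(\mathbf X^\dagger;T)\le\sum_iI(X_i^\dagger;A_i)\le\sum_i\mathrm{IB}\big(I(M_i;A_i)\big)\le n\,\mathrm{IB}(B_n/n).\qquad∎$$

### 3.2 The lower bound: proof of Theorem 2.2

The encoder may use randomness independent of $(\mathbf X,\mathbf G)$. Conditioning on this randomness can only increase the mutual information, and we can then fix its best value. In particular the encoder may compute $\mathbf m'$.

Put $\tilde{\mathbf X}=\sigma\mathbf X$. Conditional entropies of $\mathbf X$ and $\tilde{\mathbf X}$ differ by at most $\ln2$. The value $\sigma=-1$ occurs only if $r=1/2$, and then $v$ and $s$ are even.

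**Parts (a) and (b).** Let $\beta>0$, and let $A$ be finite-valued with $X-M-A$ and $I(M;A)<\beta$. Put $b(u)=\mathbb E[M\mid A=u]$, which lies in the interior of $\mathcal M$, and define
$$\mathsf d(a,u)=-\sum_x\pi_a(x)\ln\pi_{b(u)}(x).$$
This distortion is bounded and affine in $a$, and $\mathbb E\,\mathsf d(M,A)=H(X\mid A)$.

The encoder couples $\mathbf m'$ with $\mathbf M$ as in (11). Since $I(M;A)<\beta$, the rate-distortion theorem [23] provides a function $T=(\hat A_1,\dots,\hat A_n)$ of $\mathbf M$ with at most $e^{B_n}$ values and
$$\sum_i\mathbb E\,\mathsf d(M_i,\hat A_i)\le nH(X\mid A)+o(n).$$
Bounding entropy by cross-entropy, and using (11) and Lemma 3.4, we get
$$H(\tilde{\mathbf X}\mid T)\le\sum_i\mathbb E\,\mathsf d(\sigma m_i,\hat A_i)\le nH(X\mid A)+o(n).$$
By quantization and continuity of $\mathrm{IB}$, the supremum of $I(X;A)$ over such $A$ is $\mathrm{IB}(\beta)$. This proves (a), the case $\beta=0$ being trivial. Letting $\beta\to\infty$ gives (b).

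**Part (c).** Fix a continuous $\varphi:[0,\infty)\to[0,1]$ with $\mathbb E\varphi(VV')<\rho$, and put
$$\phi(a,b)=\varphi(v(a)v(b)),\qquad\kappa=\mathbb E[\varphi(VV')VV'].$$
It suffices to achieve $\mathsf i(q_*)+\lambda\kappa/4$. To see this, consider a function that equals $1$ above a threshold $\tau$, equals $0$ below it, and has mean $\rho$ under the law of $VV'$. It has $\kappa=\rho\tau+\mathbb E(VV'-\tau)_+\ge\mathcal L(\rho)$, and it is an $L^1$ limit of admissible functions $\varphi$.

*Step 1: the encoder.* Let $\Gamma\subset\mathcal M$ be a uniform grid of small mesh $\eta$ containing both endpoints. A *random rounding* of $a\in\mathcal M$ picks one of the two neighbouring grid points so that the mean is $a$. Vectors are rounded independently in each coordinate. We write $o_\eta$ for quantities that vanish when $n\to\infty$ and then $\eta\to0$.

Let $\mathbf U'$ and $\mathbf W'$ be two independent random roundings of $\mathbf m'$, and let $\omega=(\omega_{ij})$ be i.i.d. uniform on $[0,1]$. The summary is
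$$T=\big(\mathbf U',\mathbf W',(G_{ij})_{ij\in S}\big),\qquad S=\{ij:\omega_{ij}\le\phi(U_i',U_j')\}.$$

*Step 2: its length.* Choose $\mathbb E\varphi(VV')<\rho''<\rho'<\rho$. For small $\eta$, Lemma 3.3 gives $\sum_{i<j}\phi(U_i',U_j')\le\rho''N$ with probability tending to one.

Consider a fixed vector in $\Gamma^n$ that satisfies this inequality. Given $\mathbf X$, the number of pairs it selects and the number of edges among them are sums of independent indicators. By Chernoff's bound they are at most $\rho'N$ and $\rho'Np$, except with probability $e^{-\Omega(Np)}$. Since $Np\gg n$, a union bound over $\Gamma^n$ shows that $S$ satisfies both bounds with probability tending to one.

Since $p\le1/2$, each such configuration $(G_{ij})_{ij\in S}$ has $\mathbb P_0$-probability at least $e^{-\rho'\mathsf H_n}$. So there are at most $e^{\rho'\mathsf H_n}$ of them. When one of the bounds fails we replace $T$ by an error symbol, which loses $o(n)$ information because $H(\mathbf X)\le n\ln2$. For each $\omega$ the summary then has at most $|\Gamma|^{2n}e^{\rho'\mathsf H_n}+1\le e^{B_n}$ values.

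We are left with proving, for the unmodified $T$, that
$$H(\tilde{\mathbf X}\mid T,\omega)\le n\big(\mathbb Es(M)-\lambda\kappa/4+o_\eta\big).\tag{14}$$

*Step 3: the marginals.* Let $\mathcal F$ be generated by $(\mathbf G,\mathbf Y,\mathbf Y',\mathbf U',\mathbf W',\omega)$. Given $\mathcal F$, the vector $\mathbf X$ has the posterior law. Put $\mathbf e=\sigma\mathbf m-\mathbf W'$, so that $\mathbb E\|\mathbf e\|^4\le n^2(\eta^4+o(1))$ by Lemma 3.4. We have $\mathbb E[\tilde X_i\mid W_i']-\sigma m_i=\mathbb E[e_i\mid W_i']-e_i$. Uniform continuity of $s$ and Lemma 3.3 therefore give
$$H(\tilde{\mathbf X}\mid\mathbf U',\mathbf W',\omega)\le\sum_iH(\tilde X_i\mid W_i')\le n(\mathbb Es(M)+o_\eta).\tag{15}$$

*Step 4: three sums.* Let $\zeta_{ij}=\mathbf 1\{ij\in S\}(\tilde X_i-W_i')(\tilde X_j-W_j')$. On the event $ij\in S$,
$$\mathbb E[\zeta_{ij}\mid\mathcal F]=c_{ij}+e_ie_j,\qquad\mathbb E[\zeta_{ij}^2\mid\mathcal F]=(v_i+e_i^2)(v_j+e_j^2)+O(|c_{ij}|).$$
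Jensen's inequality and Lemmas 3.1, 3.3 and 3.4 yield
$$\sum_{i<j}\mathbb E\big(\mathbb E[\zeta_{ij}\mid T,\omega]\big)^2\le n^2(\eta^4+o(1)),\qquad\sum_{i<j}\mathbb E\zeta_{ij}^2=N(\kappa+o_\eta).\tag{16}$$
We claim that also
$$\sum_{i<j}\mathbb E[J_{ij}\zeta_{ij}]=\frac{\lambda n}2(\kappa+o_\eta).\tag{17}$$

The vectors $\sigma\mathbf U'$ and $\sigma\mathbf W'$ are random roundings of $\sigma\mathbf m'$. The laws of the roundings of $a$ and $b$ are within $|a-b|/\eta$ in total variation. By Lemma 3.4, coordinatewise couplings give independent random roundings $\mathbf U,\mathbf W$ of $\mathbf m$ that differ from $\sigma\mathbf U',\sigma\mathbf W'$ in $o(n)$ coordinates on average. These couplings do not use $\mathbf X$. Define
$$D_{ij}=\phi(\sigma U_i',\sigma U_j')(X_i-\sigma W_i')(X_j-\sigma W_j')-\phi(U_i,U_j)(X_i-W_i)(X_j-W_j).$$
The first term is the average of $\zeta_{ij}$ over $\omega$.

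For fixed $\eta$, the array $D$ is bounded, has entropy $O(n)$, and satisfies $\sum_{i<j}\mathbb ED_{ij}^2=o(n^2)$. Apply (10) with $O=D$ and $\theta=\pm aD$, where $a>0$ is a constant. This gives
$$a\,\Big|\sum_{i<j}\mathbb E[J_{ij}D_{ij}]\Big|\le O(n)+a^2o(n),$$
where the $O(n)$ term does not depend on $a$. Since $a$ is arbitrary, the sum is $o(n)$.

Given $(\mathbf G,\mathbf Y)$, the second term of $D_{ij}$ has mean $\Phi(m_i,m_j)c_{ij}$, where $\Phi$ is the bilinear interpolation of $\phi$ from $\Gamma^2$. The function $\Phi$ is Lipschitz for fixed $\eta$, and it tends to $\phi$ uniformly as $\eta\to0$. Now (17) follows from Lemma 3.5(i) and Lemma 3.3.

*Step 5: the stored edges.* Let $k'=\lceil1/\eta\rceil$. Draw $\tilde{\mathbf x}^1,\dots,\tilde{\mathbf x}^{k'}$ independently from the law of $\tilde{\mathbf X}$ given $(T,\omega)$. Let $O$ consist of these samples together with $(\mathbf U',\mathbf W',\omega)$. By conditional independence and data processing,
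$$\begin{aligned}k'I(\tilde{\mathbf X};T\mid\mathbf U',\mathbf W',\omega)&\ge I(\tilde{\mathbf x}^1,\dots,\tilde{\mathbf x}^{k'};\mathbf G\mid\mathbf U',\mathbf W',\omega)\\&\ge I(O;\mathbf G)-2n\ln|\Gamma|.\end{aligned}$$

Let $\theta_{ij}$ be the sum of the $k'$ copies of $\zeta_{ij}$ obtained by substituting the samples for $\tilde{\mathbf X}$. The variable $J_{ij}\mathbf 1\{ij\in S\}$ is a function of $(T,\omega)$, so $\mathbb E[J_{ij}\theta_{ij}]=k'\,\mathbb E[J_{ij}\zeta_{ij}]$. Also
$$\mathbb E\theta_{ij}^2\le k'\,\mathbb E\zeta_{ij}^2+k'^2\,\mathbb E\big(\mathbb E[\zeta_{ij}\mid T,\omega]\big)^2,$$
and $\delta|\theta_{ij}|\to0$ uniformly. Inserting (16) and (17) into (10), we obtain
$$\frac1nI(\tilde{\mathbf X};T\mid\mathbf U',\mathbf W',\omega)\ge\frac{\lambda\kappa}2-\frac{\lambda\kappa}4-\frac{\lambda k'\eta^4}2-\frac{\lambda/2+2\ln|\Gamma|}{k'}-o_\eta=\frac{\lambda\kappa}4-o_\eta.$$
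Subtracting this from (15) gives (14). ∎

## 4 The fundamental inequality: proof of Proposition 3.2

Let $\underline{\mathbf x}=(\mathbf x^1,\dots,\mathbf x^k)$ be independent samples from the posterior given $(\mathbf G,\mathbf Y)$. By the Nishimori identity, each $(\mathbf x^a,T,\mathbf G,\mathbf Y)$ has the law of $(\mathbf X,T,\mathbf G,\mathbf Y)$. Entropy is subadditive, and it is additive given $(\mathbf G,\mathbf Y)$. Hence
$$\begin{aligned}k\big[H(\mathbf X\mid T,\bar{\mathbf m},\mathbf Y)-H(\mathbf X\mid\mathbf G,\mathbf Y)\big]&\ge I(\underline{\mathbf x};\mathbf G\mid T,\bar{\mathbf m},\mathbf Y)\\&\ge I(\underline{\mathbf x},\bar{\mathbf m};\mathbf G)-I(T,\mathbf Y,\bar{\mathbf m};\mathbf G).\end{aligned}$$
Since $I(\mathbf Y;\mathbf G\mid T)\le H(\mathbf X)$, the last mutual information is at most
$$B_n+H(\mathbf X)+H(\bar{\mathbf m})=B_n+O(n\ln k).$$
Dividing by $k$ and using (6),
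$$H(\mathbf X\mid T,\bar{\mathbf m})\ge H(\mathbf X\mid\mathbf G)+\frac{I(\underline{\mathbf x},\bar{\mathbf m};\mathbf G)-B_n}k-o(n).\tag{18}$$

We bound $I(\underline{\mathbf x},\bar{\mathbf m};\mathbf G)$ from below by (9) or (10), with the same test for every pair. By exchangeability it is enough to consider the pair $12$. Put $\xi^a=(x_1^a-\bar m_1)(x_2^a-\bar m_2)$. Given $(\mathbf G,\mathbf Y)$ these variables are bounded and i.i.d., with
$$\langle\xi\rangle=c_{12}+O(k^{-2}),\qquad\langle\xi^2\rangle=v_1v_2+O(|c_{12}|+k^{-2}).\tag{19}$$

### 4.1 Case (S)

**Lemma 4.1.** *In case (S), $I(\underline{\mathbf x},\bar{\mathbf m};\mathbf G)\ge NpK\big(\mathbb E\min\{1,v_1v_2/\tau\}-o(1)\big)$.*

The meaning is as follows. Locating an edge takes $K=\ln(1/p)$ nats. The replicas supply $Kv_1v_2/\tau$ nats of evidence for it, and evidence beyond $K$ is of no use.

*Proof.* Fix $\gamma>0$. In (9) take $\ell(0)=0$ and
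$$\ell(1)=\min\{K,\ln R\}-\gamma K,\qquad R\equiv\prod_{a=1}^k\Big(1+\frac\Delta p\xi^a\Big).$$
Since $\ln(1-p+pe^{\ell(1)})\le pe^{\ell(1)}$, each pair contributes at least
$$p\,\mathbb E[\ell(1)\mid G_{12}=1]-p\,\mathbb Ee^{\ell(1)}.\tag{20}$$

We begin with the second term. On the event $|c_{12}|\le\gamma\tau\delta/4$, equation (19) gives
$$\langle R\rangle\le e^{k\delta|\langle\xi\rangle|}\le e^{\gamma K/2+o(1)}.$$
By (6) and Chebyshev's inequality, the complementary event has probability $O(K/(n\delta^2))=O(Kp)$. On that event we use $e^{\ell(1)}\le e^{-\gamma K}/p$. Altogether,
$$\mathbb Ee^{\ell(1)}=O\big(e^{-\gamma K/2}+Ke^{-\gamma K}\big)\to0.$$

For the first term, condition on $(\mathbf G,\mathbf Y)$. Then $\ln R$ has variance $O(k\delta^2)=O(K)$ and mean
$$k\Big(\frac\Delta p\langle\xi\rangle-\frac{\delta^2}2\langle\xi^2\rangle+O(\delta^3)\Big).$$
By (19) and Lemma 3.5(iii), this mean is $\frac12k\delta^2v_1v_2+o(K)$ in $L^1$, conditionally on $G_{12}=1$. Since $k\delta^2\sim2K/\tau$,
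$$\mathbb E\Big[\,\Big|\frac{\ln R}K-\frac{v_1v_2}\tau\Big|\ \Big|\ G_{12}=1\Big]\to0.$$
By Lemma 3.5(ii), the expression (20) is therefore at least $pK(\mathbb E\min\{1,v_1v_2/\tau\}-\gamma-o(1))$. The term $\lambda_nn/2$ in (9) is $o(NpK)$, and $\gamma$ is arbitrary. ∎

We have $\mathsf H_n\sim NpK$ and $NpK/k\sim\lambda n\tau/4$. So Lemma 4.1 and (18) give (7).

### 4.2 Case (D)

**Lemma 4.2.** *In case (D), $I(\underline{\mathbf x},\bar{\mathbf m};\mathbf G)\ge\frac{\lambda nk}4\big(\mathbb E[v_1v_2]-o(1)\big)$.*

*Proof.* Use (10) with $\theta=\sum_a\xi^a$. We have $\mathbb E|J_{12}|=O(n^{-1/2})$ and $k^2\ge n$. So (19) and Lemma 3.5(i) give
$$\mathbb E[\theta J_{12}]=\frac{\lambda k}n\big(\mathbb E[v_1v_2]+o(1)\big).$$
By (6) and (19), $k\,\mathbb E\langle\xi\rangle^2=O(kK/n+k^{-3})\to0$. Hence $\mathbb E\theta^2\le k(\mathbb E[v_1v_2]+o(1))$.

Let $g(u)=u^2\min\{1,\delta|u|\}$. Since $1/p$ is bounded,
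$$u^2\min\{e^{\delta|u|},1/p\}\le u^2+O(g(u)).$$
Also $g(a+b)\le8g(a)+8g(b)$, and therefore
$$\mathbb Eg(\theta)\le8k^2\,\mathbb E\langle\xi\rangle^2+8\delta\,\mathbb E\big|\theta-k\langle\xi\rangle\big|^3=o(k)+O(\delta k^{3/2}).$$
This is $o(k)$ because $\delta^2k=O(k/n)$. Each pair thus contributes at least $\frac{\lambda k}{2n}(\mathbb E[v_1v_2]-o(1))$ to (10). ∎

Lemma 4.2 and (18) give (8).

## 5 Law of the marginals: proof of Lemma 3.3

We show that the graph contains a Gaussian observation of $X_1$, whose SNR may at first be random. The fundamental inequality will force this SNR to be $q_*$, and the observation to be asymptotically sufficient.

Apply (8) with $T$ constant. By (13), $H(\mathbf X\mid\bar{\mathbf m})\le n\,\mathbb Es(m_1)+o(n)$. Since $\mathbb Es(m_1)=H(X_1\mid\mathbf G,\mathbf Y)$, we deduce from (1) that
$$I(X_1;\mathbf G,\mathbf Y)+\frac\lambda4\mathbb E[v_1v_2]\le\psi(\lambda)+o(1).\tag{21}$$

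### 5.1 Removing two nodes

Let $\mathbb Q$ be the joint law of $(\mathbf G,\mathbf Y)$ and two independent samples $\mathbf x^1,\mathbf x^2$ from the posterior. Define $\mathbb Q^-$ in the same way, with the samples drawn from the posterior given $(\mathbf G^-,\mathbf Y)$. Fewer than $2n$ entries are missing from $\mathbf G^-$. They are independent given $\mathbf X$, and each carries information at most $\lambda_n/n$. Hence
$$D(\mathbb Q\|\mathbb Q^-)=2I(\mathbf X;\mathbf G\mid\mathbf G^-,\mathbf Y)\le4\lambda_n.$$
It follows that $\mathbb Q(E)\le(4\lambda_n+\ln2)/\ln(1/\mathbb Q^-(E))$ for every event $E$.

Consider the bounded variable $\frac1n(\mathbf x^1-\mathbf m^-)\cdot(\mathbf x^2-\mathbf m^-)$. Under $\mathbb Q^-$ its second moment is $n^{-2}\sum_{i,j}\mathbb E(c_{ij}^-)^2\le K/n\to0$. So it also tends to zero in $\mathbb Q$-probability. Taking its $\mathbb Q$-expectation gives $\mathbb E\|\mathbf m-\mathbf m^-\|^2=o(n)$.

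Put $Q=\frac1n\sum_{j\ge3}(m_j^-)^2$. We have $\frac1n\sum_iv_i=\frac1n\langle\|\mathbf x\|^2\rangle-\frac1n\|\mathbf m\|^2$, and the first term tends to $1$ by the law of large numbers. By exchangeability,
$$\mathbb E[v_1v_2]=\mathbb E(1-Q)^2+o(1).\tag{22}$$

### 5.2 The cavity fields

For $i=1,2$ let $F_i=\sum_{j\ge3}J_{ij}m_j^-$, a function of $(\mathbf G,\mathbf Y)$. Given $(\mathbf X,\mathbf G^-,\mathbf Y)$, all the summands are independent and of size $O(\delta)$. By (4), $F_i$ has conditional variance $\lambda Q+o(1)$ and conditional mean
$$\lambda_nX_i\cdot\frac1n\sum_{j\ge3}X_jm_j^-.$$
Moreover,
$$\mathbb E\Big(\frac1n\sum_{j\ge3}X_jm_j^--Q\Big)^2=\frac1{n^2}\sum_{j,l\ge3}\mathbb E[m_j^-m_l^-c_{jl}^-]\to0.$$

Pass to a subsequence along which $\lambda Q$ converges in law to a variable $\mathsf q\ge0$. Note that $Q$ is independent of $(X_1,X_2)$. The central limit theorem gives, jointly with $(X_1,X_2,\lambda Q)$,
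$$(F_1,F_2)\ \Longrightarrow\ \big(\mathsf qX_1+\sqrt{\mathsf q}Z_1,\ \mathsf qX_2+\sqrt{\mathsf q}Z_2\big),\tag{23}$$
where $Z_1,Z_2$ are standard Gaussian and $X_1,X_2,Z_1,Z_2,\mathsf q$ are independent.

Mutual information is lower semicontinuous under weak convergence, so
$$\liminf_n I(X_1;\mathbf G,\mathbf Y)\ge\liminf_n I(X_1;F_1,Q)\ge\mathbb E\,\mathsf i(\mathsf q).$$
Together with (21) and (22), this gives $\mathbb E\Psi(\mathsf q,\lambda)\le\psi(\lambda)$. By (h3), $\mathsf q=q_*$ almost surely. The same inequalities then show that $I(X_1;\mathbf G,\mathbf Y)\to\mathsf i(q_*)$.

Let $\mu(f)$ be the mean of the law proportional to $\mathbb P_r(x)e^{fx-q_*x^2/2}$, so that $M=\mu(q_*X+\sqrt{q_*}Z)$. We have
$$\mathbb ED(\pi_{m_1}\|\pi_{\mu(F_1)})=-\mathbb E\ln\pi_{\mu(F_1)}(X_1)-H(X_1\mid\mathbf G,\mathbf Y).$$
The entropy on the right tends to $\mathbb Es(M)$. So does the first term, by (23), because $|\ln\pi_{\mu(f)}(x)|=O(1+|f|)$ and $\mathbb EF_1^2$ is bounded. Pinsker's inequality now gives $m_1-\mu(F_1)\to0$ in probability, and the same holds for node $2$. By (23), $(m_1,m_2)\Rightarrow(M,M')$. The limit does not depend on the subsequence. ∎

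## 6 Effect of one entry: proof of Lemma 3.5

Write $J=J_{12}$. A superscript $\circ$ refers to the posterior given $\mathbf Y$ and all entries other than $G_{12}$. Given these data, $G_{12}$ has density $1+J\langle x_1x_2\rangle^\circ$ with respect to Bernoulli($p$), and
$$\langle f\rangle=\frac{\langle f\,(1+Jx_1x_2)\rangle^\circ}{1+J\langle x_1x_2\rangle^\circ}.$$
In particular $m_i=m_i^\circ+O(|J|)$. Conditioning on $G_{12}=1$ changes the law of the remaining data by a factor $1+O(\delta)$. These two facts prove (ii).

Now take $f=(x_1-m_1^\circ)(x_2-m_2^\circ)$. We have
$$\langle f\rangle=c_{12}+O(J^2),\qquad\langle f\rangle^\circ=c_{12}^\circ,\qquad\langle fx_1x_2\rangle^\circ=v_1^\circ v_2^\circ+O(|c_{12}^\circ|).$$
Hence
$$c_{12}=c_{12}^\circ+Jv_1^\circ v_2^\circ+O\big(|Jc_{12}^\circ|+J^2\big).\tag{24}$$
It follows from (4), (6) and (24) that $\mathbb E(c_{12}^\circ)^2=O(K/n)$. In case (S) this is $O(\delta^2Kp)=o(\delta^2)$. Since $J=\Delta/p$ when $G_{12}=1$, equation (24) proves (iii).

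For (i), the Lipschitz property of $\Phi$ and (24) give
$$(1+J\langle x_1x_2\rangle^\circ)\,\Phi(m_1,m_2)\,c_{12}=\Phi(m_1^\circ,m_2^\circ)\big(c_{12}^\circ+Jv_1^\circ v_2^\circ\big)+O\big(|Jc_{12}^\circ|+J^2\big).$$
Multiply by $J$, integrate $G_{12}$ against Bernoulli($p$), and average over the remaining data. The term linear in $J$ vanishes, and (4) gives
$$\mathbb E[J\,\Phi(m_1,m_2)c_{12}]=\frac{\lambda_n}n\Big(\mathbb E[\Phi(m_1^\circ,m_2^\circ)v_1^\circ v_2^\circ]+O\big(\mathbb E|c_{12}^\circ|+\delta\big)\Big).$$
Removing the superscripts changes the bracket by $O(\delta)$. ∎

## Appendix A: The encoder can find the marginals: proof of Lemma 3.4

Let $w=X_1X_2$ and $\alpha_n=\mathbb E(\mathbb E[w\mid\mathbf G])^2$. We first show that
$$\liminf_n\alpha_n\ge q_*^2/\lambda^2.\tag{25}$$

Let $\mathbf G_t$ be the SBM with parameters $(p,\sqrt{1-t}\,\Delta)$. It can be generated from $\mathbf G$ by resampling each entry from Bernoulli($p$) with probability $1-\sqrt{1-t}$. Let $\hat w$ be the conditional mean of $w$ given all entries of $\mathbf G_t$ other than the entry $12$. Then $\mathbb E\hat w^2\le\alpha_n$.

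Give each pair its own time parameter. By the chain rule, the only part of $I(\mathbf X;\mathbf G_t)$ that depends on the time of the pair $12$ is
$$\mathbb Eh(p+\sqrt{1-t}\,\Delta\hat w)-\mathbb Eh(p+\sqrt{1-t}\,\Delta w),$$
and $\hat w$ does not depend on that time. We have $\mathbb E\hat w=\mathbb Ew$. For $u=O(|\Delta|)$ we also have $h'(p+u)=h'(p)-u(1+O(\delta))/(p(1-p))$. Differentiating and summing over the pairs gives, uniformly in $t\in[0,1)$,
$$-\frac1n\frac d{dt}I(\mathbf X;\mathbf G_t)=\frac\lambda4(1-\mathbb E\hat w^2)+o(1)\ge\frac\lambda4(1-\alpha_n)+o(1).$$
Integrate from $0$ to $t$ and apply (1) at both ends:
$$\frac14\limsup_n(1-\alpha_n)\le\frac{\psi(\lambda)-\psi((1-t)\lambda)}{t\lambda}.$$
As $t\to0$ the right side tends to $\psi'(\lambda)=\frac14(1-q_*^2/\lambda^2)$. This proves (25).

By (6) and Lemma 3.3, $\mathbb E\langle x_1x_2\rangle^2\to(\mathbb EM^2)^2=q_*^2/\lambda^2$. Therefore
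$$\mathbb E\big(\langle x_1x_2\rangle-\mathbb E[w\mid\mathbf G]\big)^2=\mathbb E\langle x_1x_2\rangle^2-\alpha_n\to0.$$
So $m_1m_2-\mathbb E[w\mid\mathbf G]\to0$ in $L^2$, and the same holds for $m_1'm_2'$. By exchangeability,
$$\mathbb E\big[\|\mathbf m-\mathbf m'\|^2\,\|\mathbf m+\mathbf m'\|^2\big]\le2\,\mathbb E\big\|\mathbf m\mathbf m^{\mathsf T}-\mathbf m'\mathbf m'^{\mathsf T}\big\|_F^2=o(n^2).\tag{26}$$

If $r=1/2$, let $\sigma$ minimize $\|\sigma\mathbf m-\mathbf m'\|$; the lemma follows from (26). If $r<1/2$ and $q_*=0$, then $\mathbb E\|\mathbf m\|^2=\mathbb E\|\mathbf m'\|^2=o(n)$, and $\sigma=1$ works.

In the remaining case the law of $M$ has support $\mathcal M$, which is not symmetric. The empirical laws of $\mathbf m$ and $-\mathbf m'$ then converge to different limits. So $\|\mathbf m+\mathbf m'\|^2/n$ is bounded away from zero with probability tending to one, and (26) gives the lemma with $\sigma=1$. ∎
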